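# The Price of Model Selection for Typical Rewards in Batch Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Tucker, Nachum and Dai (2021) proved that no batch learner can balance approximation error, statistical complexity and coverage over nested linear model classes. With $n$ samples, regret can exceed the oracle's bound by a factor of order $\sqrt n$. In their example the larger class adds one direction, which the data barely cover. We ask what changes if each class also adds a few directions that the data do cover. For worst-case rewards the factor remains. For typical rewards, whose coefficients are random with unknown scales, we determine the factor up to logarithms: with $q$ well-covered new directions it is $n^{1/(2q+2)}$. Logarithmically many such directions therefore suffice to balance all three sources of error, however many other directions are uncovered. More generally, we prove matching bounds on the probability of missing the oracle by a given factor, in terms of the spectrum of a Schur complement of the empirical covariance. For per-action linear models with Gaussian states, the required directions exist under every logging policy.

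## 1 Introduction

In supervised learning, model selection is nearly free. A learner given several model classes can match the best balance of approximation and estimation error among them. Batch policy optimization adds a third concern, since the dataset may cover some policies much better than others. With one model class, pessimism handles this: regret against a comparator depends on the coverage of that comparator alone (Jin et al., 2021).

Lee et al. (2021) showed that these two guarantees cannot be combined. Suppose a small class confidently recommends an action that a larger class regards as uncovered. If the small class is right, the learner must take the action. If only the large class is right, the action may be poor, and the data cannot tell the two cases apart.

This argument needs the error of the small class to be invisible in the data. In the example of Lee et al. that is automatic, because the larger class adds a single, poorly covered direction. A larger class usually adds many directions, and some of them are well covered. To stay invisible, the reward must then have small coefficients in all the covered directions and a large one elsewhere. This suggests a question:

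*If the reward is not aligned against the dataset, how many well-covered directions must each class add for model selection to be possible?*

### 1.1 Contributions

**A Fourth Quantity.** We let the coefficients in each new block of features be random, with unknown and adversarially chosen scales. The approximation errors thus remain unknown. The difficulty of model selection turns out to depend on the *residual spectrum* $\lambda_1\ge\lambda_2\ge\cdots$ of each block, through

$$\omega_\lambda(\alpha)=\prod_i\max\{1,\alpha^2\lambda_i\}^{-1/2}.$$

**Hardness for Every Spectrum.** For every spectrum, there is a problem on which any learner misses the oracle by a factor $\Omega(\alpha)$ with probability $\Omega(\omega_\lambda(\alpha))$ (Theorem 1). For worst-case rewards, no spectrum helps.

**Positive Results.** An efficient algorithm comes within a factor $\widetilde O(\alpha)$ of the oracle except with probability about $\omega_\lambda(\alpha)$ (Theorem 2). It needs neither propensities nor concentrability. With $q$ residual eigenvalues of constant size, the optimal expected factor is $\widetilde\Theta(n^{1/(2q+2)})$ (Theorem 3). The case $q=0$ has the order found by Lee et al. One direction gives $n^{1/4}$, two give $n^{1/6}$, and $\log n$ give a polylogarithmic factor. Theorem 4 verifies the spectral condition in a standard model for all logging policies at once.

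### 1.2 Related Work

**Batch Model Selection.** The closest work is Lee et al. (2021). Their positive results either pay the approximation errors of all classes or use the coverage of the worst policy. Our algorithm borrows their rule of maximizing a pessimistic value over actions and classes together. Lee et al. (2022) prove oracle inequalities for reinforcement learning under all-policy concentrability, and set comparator coverage aside because of the earlier lower bound. Su et al. (2020) and van der Laan et al. (2026) study selection for policy evaluation.

**Other Forms of Pessimism.** Importance-weighted methods (Jin et al., 2022; Gabbianelli et al., 2023) need no reward model, but they require propensities and cannot extrapolate to unlogged actions. Bayesian pessimism (Hong et al., 2023) uses random coefficients with known covariances. Here the unknown scales are the source of the difficulty.

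**Adaptive Confidence Sets.** Honest confidence intervals cannot adapt to an unknown model (Low, 1997). A known remedy is to exclude deceptive parameters (Giné and Nickl, 2010), which have small mass under natural priors (Hoffmann and Nickl, 2011; Szabó et al., 2015). We owe the idea of measuring the exceptional set to this literature. It treats models in which every coefficient is identifiable, whereas our designs may be singular. The use of generic coefficients to reason about what is unobserved appears in Janzing and Schölkopf (2018). Estimating scales from successive projections goes back to Henderson (1953), and $\omega_\lambda$ is a form of the Occam factor (MacKay, 1992).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_S^2=v^\top Sv$. The relation $\lesssim$ hides absolute constants. A variable $W$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{uW}\le e^{u^2\sigma^2/2}$ for all $u$. Empty products equal 1, and empty maxima equal 0.

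### 2.1 Batch Contextual Bandits

States follow a distribution $P_X$, and there are $K$ actions. The mean reward at $z=(x,a)$ is $f(z)$. Policies are deterministic, though algorithms may randomize. Regret against a comparator $\pi$ is

$$\mathrm{Reg}(\pi,\hat\pi)=\mathbb E_X\big[f(X,\pi(X))-f(X,\hat\pi(X))\big].$$

The dataset consists of $n\ge3$ fixed pairs $z_i$ and rewards $y_i=f(z_i)+\eta_i$. The noise variables are independent and 1-sub-Gaussian, with unknown laws. Random designs are handled by conditioning on the $z_i$.

### 2.2 Nested Linear Classes

Class $k\in[M]$ has the feature map $\phi_k=(\psi_1,\dots,\psi_k)\in\mathbb R^{d_k}$, where each block $\psi_j$ is nonempty. Put $d=d_M$. Let $\Psi_j$ and $\Phi_k$ be the matrices with rows $\psi_j(z_i)$ and $\phi_k(z_i)$, and let $V_k=(I+\Phi_k^\top\Phi_k)/n$. We scale the features so that

$$\|\Phi_M\|^2\le n,\qquad \mathbb E_X\max_a\|\phi_k(X,a)\|^2\le d_k\quad\text{for all }k.\tag{1}$$

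No lower bound on the smallest eigenvalue of $\Phi_k^\top\Phi_k$ is assumed.

## 3 Model Selection for Typical Rewards

### 3.1 Typical Rewards

**Assumption 1.** The reward is $f=\sum_j\langle\psi_j,\theta_j\rangle$, where $\theta_j=\tau_j\xi_j$ and $1\ge\tau_1\ge\dots\ge\tau_M\ge0$. The entries of $\xi=(\xi_1,\dots,\xi_M)$ are independent of each other and of the noise. Each is 1-sub-Gaussian and has a density bounded by 1. Finally, $t_0\le1$, where

$$t_k^2=\mathbb E_X\max_a\sum_{j>k}\tau_j^2\|\psi_j(X,a)\|^2 .$$

The learner knows neither the scales $\tau_j$ nor the laws of the entries. Standard normal and uniform $[-1,1]$ entries both qualify. The quantity $t_k$ is the typical size of the part of the reward that class $k$ omits, and $t_0\le1$ replaces boundedness of $f$. Class $k$ is realizable if $\tau_{k+1}=0$. In general, every class but the last may be misspecified.

### 3.2 The Oracle Inequality

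Let $\theta_{k,*}$ minimize $\sum_i(\langle\phi_k(z_i),\theta\rangle-f(z_i))^2$. Among the minimizers, take the one nearest to $(\theta_1,\dots,\theta_k)$. Define

$$e_k(z)=\mathbb E_\xi\big|f(z)-\langle\phi_k(z),\theta_{k,*}\rangle\big|,\qquad \epsilon_k(\pi)=\mathbb E_X\,e_k(X,\pi(X)).$$

The single-class bound of Lee et al. requires $\|\theta_{k,*}\|\le\sqrt{d_k}$. Accordingly, let $\mathcal K=\{k:\mathbb E_\xi\|\theta_{k,*}\|\le\sqrt{d_k}\}$. This set contains $M$ and every $k$ with $\tau_{k+1}=0$. The oracle's bound is

$$B(\pi)=\min_{k\in\mathcal K}\Big\{\underbrace{\epsilon_k(\pi)+t_k}_{\text{approximation}}+\underbrace{\sqrt{d_k/n}}_{\text{complexity}}\cdot\underbrace{\big(1+\mathbb E_X\|\phi_k(X,\pi(X))\|_{V_k^{-1}}\big)}_{\text{coverage}}\Big\},$$

and we measure a learner by the ratio

$$R=\sup_\pi\frac{\mathrm{Reg}(\pi,\hat\pi)}{B(\pi)}.$$

**Interpretation.** The event $R\le\alpha$ says that all three sources of error are balanced within a factor $\alpha$, against all comparators at once. This includes comparators that depend on $f$, such as the optimal policy.

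The bound $B$ is that of Lee et al. with three adjustments. The comparator's approximation error is averaged over $\xi$. The approximation error at the learned policy is replaced by $t_k$, so the target does not depend on the learner. Coverage is increased by 1, which changes only a constant if the constant function is a feature. Our lower bounds use only classes that contain $f$, so they do not depend on how approximation error is measured.

### 3.3 The Residual Spectrum

**Definition 1.** For $j\ge2$, let $P_{j-1}$ be the orthogonal projection onto the column space of $\Phi_{j-1}$. Take the singular value decomposition

$$(I-P_{j-1})\Psi_j=\sum_i\sqrt{n\lambda_{j,i}}\;u_{j,i}v_{j,i}^\top,\qquad \lambda_{j,1}\ge\lambda_{j,2}\ge\dots>0 .$$

The *residual spectrum* of block $j$ is $\lambda^{(j)}=(\lambda_{j,i})_i$.

These are the nonzero eigenvalues of a Schur complement of $\Phi_j^\top\Phi_j/n$. They are at most 1 by (1), and they can be computed without the rewards. An eigenvalue of constant size marks a direction that the data cover well and that the earlier features cannot imitate.

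## 4 A Negative Result for Every Spectrum

We first limit what well-covered directions can achieve.

**Theorem 1.** *Let $q\ge0$, $1\ge\lambda_1\ge\dots\ge\lambda_q>0$, $d=q+2$ and $1\le\alpha\le\sqrt{n/(8d)}$. There is a problem satisfying (1), with three actions, two classes of dimensions $1$ and $d$, and residual spectrum $\lambda$, for which the following hold.*

*(a) There are two reward models $\mathbb P_1,\mathbb P_2$ satisfying Assumption 1, with $|f|\le1$, such that every algorithm has*

$$\mathbb P_1\Big(R\ge\frac{\alpha}{48}\Big)\ge\frac1{16}\qquad\text{or}\qquad\mathbb P_2\Big(R\ge\frac1{11}\sqrt{\frac nd}\Big)\ge\frac{\omega_\lambda(\alpha)}{128}.$$

*In particular, under one of the two models, $R\ge\alpha/48$ with probability at least $\omega_\lambda(\alpha)/128$.*

*(b) If $\alpha=\sqrt{n/(8d)}$, there are two fixed reward functions such that every algorithm has $R\gtrsim\sqrt{n/d}$ with probability at least $1/2$ on one of them. Here $B$ is evaluated, with zero approximation error, at the smallest class containing the reward.*

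Part (a) gives the learner a choice. It can be cautious and lose a factor $\alpha$ routinely, or it can trust the small class and lose a factor $\sqrt{n/d}$ with probability about $\omega_\lambda(\alpha)$. That probability is the chance that all the covered coefficients happen to be small. Part (b) shows that well-covered directions do not help without an assumption on the reward. The proof is in Appendix B.

## 5 Positive Results

### 5.1 Balancing all three sources of error

The ridge estimate in class $k$ is $\hat f_k(z)=\langle\gamma_k(z),y\rangle$, where $\gamma_k(z)=\Phi_k(nV_k)^{-1}\phi_k(z)$. Define

$$w_k(z)=n^{-1/2}\|\phi_k(z)\|_{V_k^{-1}},\qquad r_{kj}(z)=\psi_j(z)-\Psi_j^\top\gamma_k(z).$$

An omitted block $j>k$ contributes $\langle r_{kj}(z),\theta_j\rangle$ to the error of $\hat f_k(z)$. This contribution may be unidentifiable. Its typical size is $\tau_j\|r_{kj}(z)\|$, however, and the only unknown in that expression is $\tau_j$. Algorithm 1 estimates $\tau_j$ from the covered directions and applies the estimate to all directions.

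> **Algorithm 1: Scale-Calibrated Selection**
>
> 1. **Input:** the dataset, the feature blocks, $\alpha\ge1$ and $\delta\in(0,1)$.
> 2. Set $L=\sqrt{2\log(12nKd^2/\delta)}$ and $A=9\alpha L$.
> 3. For $j\ge2$, set $Z_j=\max_i|\langle u_{j,i},y\rangle|$ and
> $$\hat\tau_j=\frac{6\alpha}{\sqrt n}\,\max_{l\ge j}\,Z_l\,\mathbf 1\{Z_l>3L/2\}.$$
> 4. Set $\hat\sigma_k(z)=2A\,w_k(z)+\big(\sum_{j>k}\hat\tau_j^2\|r_{kj}(z)\|^2\big)^{1/2}$.
> 5. **Return** $\hat\pi(x)\in\arg\max_a\max_k\{\hat f_k(x,a)-L\hat\sigma_k(x,a)\}$.

**Theorem 2.** *Under (1) and Assumption 1, Algorithm 1 satisfies*

$$\mathbb P\big(R>200\,\alpha L^2\big)\le\delta+\log n\cdot\max_{j\ge2:\ \tau_j>\alpha/\sqrt n}\ \omega_{\lambda^{(j)}}(\alpha).$$

The proof is in Appendix C. The bound matches Theorem 1(a) up to logarithmic factors, in both the ratio and the probability. Blocks with $\tau_j\le\alpha/\sqrt n$ need no coverage at all.

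The penalized values in Step 5 need not be valid lower confidence bounds, because Step 3 ignores blocks whose scales are too small to detect. Guarding against all such blocks would cost the complexity of the largest class. The proof splits their effect in two. The part amplified by poor coverage is at most $Aw_k(z)$, which the penalty includes. The remainder has a bound that does not depend on the action or the class, and the oracle already pays for it.

**Remark 1.** If the densities in Assumption 1 are bounded by $\kappa\ge1$, the same proof gives ratio $200\kappa\alpha L^2$ with $\omega(\alpha/\kappa)$ in place of $\omega(\alpha)$. Scales within a block therefore need only be comparable, as with polynomial decay and dyadic blocks.

### 5.2 The optimal expected ratio

For $1\ge\lambda_1\ge\dots\ge\lambda_q>0$, let

$$\alpha_n(\lambda)=\min_{0\le m\le q}\Big(\frac{n}{\lambda_1\cdots\lambda_m}\Big)^{1/(2m+2)}.$$

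**Theorem 3.** *Consider problems satisfying (1) and Assumption 1 in which $\lambda_{j,i}\ge\lambda_i$ for all $j\ge2$ and $i\le q$.*

*(a) On every such problem, Algorithm 1 with $\alpha=\alpha_n(\lambda)$ and $\delta=1/n$ has*
$$\mathbb ER\lesssim\alpha_n(\lambda)\log^{3/2}(nKd).$$

*(b) If $n\ge8(q+2)$, then for every algorithm there is such a problem, with $K=3$ and $d=q+2$, on which*
$$\mathbb ER\gtrsim\alpha_n(\lambda)/\sqrt{q+2}.$$

The proof is in Appendix D. The two bounds agree up to logarithms when $q=O(\log n)$. Moreover,

$$n^{1/(2q+2)}\le\alpha_n(\lambda)\le\lambda_q^{-1/2}\,n^{1/(2q+2)},$$

with the convention $\lambda_0=1$. If $\lambda_q$ is of constant size, the price of model selection is therefore $\widetilde\Theta(n^{1/(2q+2)})$. It is polylogarithmic once $q\ge\log n$.

### 5.3 Arbitrary logging policies

We next show that the required directions can arise automatically. Let the states be i.i.d. $\mathcal N(0,I_p)$, with coordinates split into groups $x^{(1)},\dots,x^{(M)}$ of sizes $p_1,\dots,p_M$. Class $k$ fits a separate linear model for each action on the first $k$ groups. Thus $\psi_j(x,a)=\beta\,\mathbf e_a\otimes x^{(j)}$, where $\mathbf e_a$ is a standard basis vector and $\beta$ is a normalizing constant. Put $\Lambda=\log(eK)$.

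**Theorem 4.** *Let $q\ge1$. Suppose that $Kp\le n/2$ and $p_j\ge128q\Lambda$ for all $j$. With probability at least $1-2Me^{-n/K}$ over the states, the following holds simultaneously for all choices of the logged actions. If $N$ is the count of the most frequent action and $\beta^2=n/(16N\Lambda)$, then (1) holds and*

$$\lambda_{j,q}\ge\frac1{128\Lambda}\quad\text{for all }j\ge2.$$

The proof is in Appendix E. Take $q=\lceil\log(\delta^{-1}\log n)\rceil$ and $\alpha=31\sqrt\Lambda$, so that $\omega_{\lambda^{(j)}}(\alpha)\le e^{-q}$. On every such design, Theorem 2 gives

$$\mathrm{Reg}(\pi,\hat\pi)\lesssim\sqrt{\log(eK)}\,\log(nKd/\delta)\,B(\pi)\quad\text{for all }\pi,$$

with probability at least $1-2\delta$ under Assumption 1. The logging policy may be deterministic, may depend on the states in any way, and may never play some actions.

## 6 Discussion

For typical rewards, a few well-covered directions reveal how far a model class should be trusted in the directions that are not covered. Their number and strength set the price of model selection, which ranges from $\sqrt n$ down to a polylogarithm.

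The results have limits. The logged actions must not depend on the realized coefficients, which excludes a logging policy that knows $f$. The scales must be ordered, and the action set must be finite. The lower bounds are minimax over designs with a given spectrum, so a particular design may be easier. It would be useful to know how much information about $f$ the logging policy can have before the hierarchy changes, and whether a similar hierarchy exists for Markov decision processes.

## References

- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*.
- Gabbianelli, G., Neu, G. and Papini, M. (2023). Importance-weighted offline learning done right. arXiv:2309.15771.
- Giné, E. and Nickl, R. (2010). Confidence bands in density estimation. *Ann. Statist.* 38.
- Henderson, C. R. (1953). Estimation of variance and covariance components. *Biometrics* 9.
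- Hoffmann, M. and Nickl, R. (2011). On adaptive inference and confidence bands. *Ann. Statist.* 39.
- Hong, J., Kveton, B., Zaheer, M., Katariya, S. and Ghavamzadeh, M. (2023). Multi-task off-policy learning from bandit feedback. *ICML*.
- Janzing, D. and Schölkopf, B. (2018). Detecting confounding in multivariate linear models via spectral analysis. *J. Causal Inference* 6.
- Jin, Y., Yang, Z. and Wang, Z. (2021). Is pessimism provably efficient for offline RL? *ICML*.
- Jin, Y., Ren, Z., Yang, Z. and Wang, Z. (2022). Policy learning "without" overlap: pessimism and generalized empirical Bernstein's inequality. arXiv:2212.09900.
- Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.
- Lee, J. N., Tucker, G., Nachum, O. and Dai, B. (2021). Model selection in batch policy optimization. arXiv:2112.12320.
- Lee, J. N., Tucker, G., Nachum, O., Dai, B. and Brunskill, E. (2022). Oracle inequalities for model selection in offline reinforcement learning. arXiv:2211.02016.
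- Livshyts, G., Paouris, G. and Pivovarov, P. (2016). On sharp bounds for marginal densities of product measures. *Israel J. Math.* 216. arXiv:1507.07949.
- Low, M. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25.
- MacKay, D. (1992). Bayesian interpolation. *Neural Computation* 4.
- Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *IMRN*.
- Su, Y., Srinath, P. and Krishnamurthy, A. (2020). Adaptive estimator selection for off-policy evaluation. *ICML*.
- Szabó, B., van der Vaart, A. and van Zanten, H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.* 43.
- van der Laan, L., Syrgkanis, V. and Kallus, N. (2026). Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748.

## Appendix A: Probabilistic Tools

**Fact 1.** If $W$ is $\sigma$-sub-Gaussian and $L\ge1$, then $\mathbb P(|W|>L\sigma)\le2e^{-L^2/2}$ and $\mathbb E(|W|-L\sigma)_+\le2\sigma e^{-L^2/2}$. These follow from the Chernoff bound and its integral.

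**Fact 2** (Livshyts et al., 2016, Theorem 1.1, sharpening Rudelson and Vershynin, 2015). Let $\xi$ have independent entries with densities bounded by 1. For orthonormal $v_1,\dots,v_m$, the vector $(\langle v_i,\xi\rangle)_{i\le m}$ has a density bounded by $2^{m/2}$.

**Fact 3** (Davidson and Szarek, 2001, Theorem II.13; Laurent and Massart, 2000, Lemma 1). An $N\times p$ standard Gaussian matrix has norm greater than $\sqrt N+\sqrt p+u$ with probability at most $e^{-u^2/2}$. Also, $\mathbb P(\chi^2_\nu\le\nu/2)\le e^{-\nu/16}$.

## Appendix B: Proof of Theorem 1

### B.1 Construction

For $i\in[q]$, put

$$\tau=\frac{\alpha}{2\sqrt n},\qquad b_i=\frac{\alpha\sqrt{\lambda_i}}2,\qquad n_i=\lceil b_i^2\rceil,\qquad n_0=n-\sum_{i=1}^qn_i .$$

Since $n_i\le\alpha^2$, we have $n_0\ge7n/8$. The states are $x_0,\dots,x_q$, with $P_X(x_i)=n_i/n$, and the actions are $a_0,a_1,a_2$. The dataset contains the pair $(x_i,a_2)$ exactly $n_i$ times.

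Let $\mathbf e_0,\dots,\mathbf e_q$ be the standard basis of $\mathbb R^{q+1}$. The nonzero features $\phi_2=(\psi_1,\psi_2)\in\mathbb R\times\mathbb R^{q+1}$ are

$$\phi_2(x_0,a_1)=(1,0),\qquad\phi_2(x_0,a_2)=\tfrac12(\tau,\mathbf e_0),\qquad\phi_2(x_i,a_2)=\big(0,\sqrt{n\lambda_i/n_i}\,\mathbf e_i\big)\quad(i\ge1).$$

The matrix $\Phi_2^\top\Phi_2/n$ is block diagonal. Its blocks have norms $n_0(1+\tau^2)/(4n)$ and $\lambda_1,\dots,\lambda_q$, all at most 1. The expected maximal squared feature norms of the two classes are at most $1$ and $1+\sum_i\lambda_i$. Hence (1) holds.

The $\mathbf e_0$ column of $\Psi_2$ is a multiple of $\Psi_1$. The other columns are orthogonal to $\Psi_1$ and to each other. The residual spectrum is therefore $\lambda$.

Let $\xi_1=U$ and $\xi_2=(W_0,\dots,W_q)$ have independent uniform $[-1,1]$ entries. The scales are $(1,0)$ under $\mathbb P_1$ and $(1,\tau)$ under $\mathbb P_2$. The mean rewards at the pairs with nonzero features are:

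| | $(x_0,a_1)$ | $(x_0,a_2)$ | $(x_i,a_2)$, $i\ge1$ |
|---|---|---|---|
| $\mathbb P_1$ | $U$ | $\tau U/2$ | $0$ |
| $\mathbb P_2$ | $U$ | $\tau(U+W_0)/2$ | $b_iW_i/\sqrt{n_i}$ |

Thus $|f|\le1$ and $t_0\le1$.

The noise is standard normal, except at states $x_i$ with $i\ge1$ and $b_i\le1$. Such a state has $n_i=1$. There we take the noise to be uniform on $[-b_i,b_i]$ under $\mathbb P_1$ and zero under $\mathbb P_2$.

### B.2 The Cost of Each Mistake

Under $\mathbb P_1$, suppose $U\ge1/4$ and $\hat\pi(x_0)\ne a_1$. Since $\tau\le1/2$, regret against $\pi\equiv a_1$ is at least $\frac78\cdot\frac34\cdot\frac14\ge\frac18$. Class 1 is realizable, and $nV_1\ge n_0\tau^2/4\ge\alpha^2/25$. Therefore $B(\pi)\le n^{-1/2}+5/\alpha\le6/\alpha$, and $R\ge\alpha/48$.

Under $\mathbb P_2$, suppose $U\le-1/4$ and $\hat\pi(x_0)=a_1$. Regret against $\pi\equiv a_0$ is at least $\frac78\cdot\frac14-\frac18\ge\frac1{11}$. Class 2 is realizable and this comparator has zero features, so $B(\pi)\le\sqrt{d/n}$. Therefore $R\ge\frac1{11}\sqrt{n/d}$.

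### B.3 Change of Measure

Let $Q_1$ and $Q_2$ be the laws of the observations at $x_1,\dots,x_q$ under the two models. We claim that $Q_2\ge\omega_\lambda(\alpha)Q_1$ as measures.

Both laws are products over states. If $b_i\le1$, the two factors coincide. If $b_i>1$, let $\bar y$ be the sum of the observations at $x_i$ divided by $\sqrt{n_i}$. By the symmetry of $W_i$, the likelihood ratio is

$$\mathbb E_{W_i}\big[e^{-b_i^2W_i^2/2}\cosh(b_iW_i\bar y)\big]\ge\frac1{b_i}\int_0^{b_i}e^{-u^2/2}\,du\ge\frac1{2b_i}=(\alpha^2\lambda_i)^{-1/2}.$$

Multiplying over $i$ proves the claim.

Let $g(t)$ be the probability that $\hat\pi(x_0)=a_1$ when the observations at $x_0$ have mean $\tau t/2$ and the others independently have law $Q_1$. Put $J=\int_{1/4}^{1/2}g(t)\,dt$. Then

$$\mathbb P_1\big(U\in[\tfrac14,\tfrac12],\ \hat\pi(x_0)\ne a_1\big)=\tfrac12\big(\tfrac14-J\big).$$

The pair $(U,U+W_0)$ has density $1/4$ on $[-\frac12,-\frac14]\times[\frac14,\frac12]$, and it is independent of the observations at $x_1,\dots,x_q$. The claim therefore gives

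$$\mathbb P_2\big(U\le-\tfrac14,\ \hat\pi(x_0)=a_1\big)\ge\omega_\lambda(\alpha)J/16 .$$

If $J\le1/8$, the first probability is at least $1/16$. Otherwise the second is at least $\omega_\lambda(\alpha)/128$. Together with Section B.2, this proves (a).

For (b), use standard normal noise everywhere and the parameters $(\frac14,0)$ and $(-\frac14,\frac\tau2\mathbf e_0)$. Both give mean $\tau/8$ at $(x_0,a_2)$ and mean zero at the other logged pairs, so the data have the same law. One of the two mistakes in Section B.2 then occurs with probability at least $1/2$. For the stated $\alpha$, either mistake gives $R\gtrsim\sqrt{n/d}$. ∎

## Appendix C: Proof of Theorem 2

Put $\rho=A/\sqrt n$, and let $\bar\omega$ be the maximum in the statement of the theorem. Define

$$s_k(z)^2=\sum_{j>k}\tau_j^2\|r_{kj}(z)\|^2,\qquad\sigma_k=w_k+s_k,\qquad h(x)^2=\max_a\sum_j\min\{\tau_j^2,1/n\}\|\psi_j(x,a)\|^2 .$$

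### C.1 A Single Model Class

**Lemma 1.** *For all $k$ and $z$, we have $\|\gamma_k(z)\|\le w_k(z)$, and $f(z)-\hat f_k(z)$ is $\sigma_k(z)$-sub-Gaussian. If $k\in\mathcal K$, then*

$$s_k(z)\le6e_k(z)+6\sqrt{d_k}\,w_k(z).$$

*Proof.* We drop the argument $z$ and write $G=\Phi_k^\top\Phi_k$. Stacking $r_{k1},\dots,r_{kk}$ gives $\phi_k-G(I+G)^{-1}\phi_k=(I+G)^{-1}\phi_k$. Hence

$$\sum_{j\le k}\|r_{kj}\|^2+\|\gamma_k\|^2=\phi_k^\top(I+G)^{-1}\phi_k=w_k^2.\tag{2}$$

Let $\mathbf f=(f(z_i))_{i\le n}$ and

$$b=f(z)-\langle\gamma_k,\mathbf f\rangle=\sum_j\tau_j\langle r_{kj},\xi_j\rangle .$$

Then $f(z)-\hat f_k(z)=b-\langle\gamma_k,\eta\rangle$ is a linear form in independent 1-sub-Gaussian variables. By (2) and $\tau_j\le1$, its squared coefficient norm is at most $w_k^2+s_k^2$. This proves the first two claims.

For the last claim, assume $s_k>0$. The coefficient norm of $b$ is at least $s_k$, so Fact 2 bounds its density by $\sqrt2/s_k$. Integrating the bound $\mathbb P(|b|>u)\ge(1-2\sqrt2u/s_k)_+$ gives $\mathbb E|b|\ge s_k/(4\sqrt2)\ge s_k/6$.

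The normal equations $\Phi_k^\top\mathbf f=G\theta_{k,*}$ give

$$b=f(z)-\langle\phi_k,\theta_{k,*}\rangle+\langle(I+G)^{-1}\phi_k,\theta_{k,*}\rangle .$$

By (2), $\mathbb E|b|\le e_k+w_k\mathbb E\|\theta_{k,*}\|\le e_k+\sqrt{d_k}\,w_k$. ∎

### C.2 Estimating the Scales

**Lemma 2.** *With probability at least $1-\delta/2-\bar\omega\log n$, the following hold for all $j\ge2$:*

1. *$\hat\tau_j\le A\tau_j$;*
2. *if $\tau_j>\rho$, then $\hat\tau_j\ge\tau_j$.*

*Proof.* The vector $u_{j,i}$ lies in the column space of $\Phi_j$ and is orthogonal to that of $\Phi_{j-1}$. So all the $u_{j,i}$ together are orthonormal, and there are at most $n$ of them. Moreover,

$$\langle u_{j,i},y\rangle=\sum_{l\ge j}\tau_l\langle\Psi_l^\top u_{j,i},\xi_l\rangle+\langle u_{j,i},\eta\rangle .$$

By (1) and the ordering of the scales, this variable is $\sqrt{1+n\tau_j^2}$-sub-Gaussian. Fact 1 and a union bound show that, with probability at least $1-\delta/2$, we have $Z_j\le L\sqrt{1+n\tau_j^2}$ for all $j$.

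On this event, $Z_l>3L/2$ forces $n\tau_l^2>1$. It follows that $6\alpha Z_l/\sqrt n\le6\sqrt2\,\alpha L\tau_l\le A\tau_l$. Since $\tau_l\le\tau_j$ for $l\ge j$, item 1 follows.

For item 2, group the indices $j\ge2$ with $\tau_j>\rho$ according to the interval $(2^{-l-1},2^{-l}]$ that contains $\tau_j$. Since $\rho\ge9/\sqrt n$, there are at most $\log n$ nonempty groups. Let $j$ be the largest index in one group, and suppose that

$$Z_j>\sqrt n\,\tau_j/(3\alpha).\tag{3}$$

Then $Z_j>3L$, so the threshold in Step 3 is passed. Every $j'$ in the group therefore has $\hat\tau_{j'}\ge2\tau_j\ge\tau_{j'}$.

It remains to bound the probability that (3) fails. Condition on the noise and on all blocks other than $\xi_j$. Then

$$\langle u_{j,i},y\rangle=\tau_j\sqrt{n\lambda_{j,i}}\,\langle v_{j,i},\xi_j\rangle+\text{constant}.$$

If (3) fails, each $\langle v_{j,i},\xi_j\rangle$ lies in a fixed interval of length $2/(3\alpha\sqrt{\lambda_{j,i}})$. Apply Fact 2 to the indices $i$ with $\alpha^2\lambda_{j,i}>1$. The failure probability is at most

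$$\prod_{i:\ \alpha^2\lambda_{j,i}>1}\frac{2\sqrt2}{3\alpha\sqrt{\lambda_{j,i}}}\le\omega_{\lambda^{(j)}}(\alpha)\le\bar\omega .$$

A union bound over the groups completes the proof. ∎

**Lemma 3.** *On the event of Lemma 2, for all $k$ and all $z=(x,a)$,*

$$\sigma_k(z)-Ah(x)\le\hat\sigma_k(z)\le2A\sigma_k(z).$$

*Proof.* The upper bound follows from item 1 of Lemma 2. For the lower bound, let $S=\{j>k:\tau_j\le\rho\}$. For $j\in S$ we have $\tau_j\le A\min\{\tau_j,n^{-1/2}\}$. The triangle inequality, (1) and Lemma 1 give

$$\Big(\sum_{j\in S}\tau_j^2\|r_{kj}\|^2\Big)^{1/2}\le\Big(\sum_{j\in S}\tau_j^2\|\psi_j\|^2\Big)^{1/2}+\rho\|\Phi_M^\top\gamma_k\|\le Ah+Aw_k .$$

All other $j>k$ have $\tau_j\le\hat\tau_j$ by item 2. Hence

$$\sigma_k\le(1+A)w_k+\Big(\sum_{j>k}\hat\tau_j^2\|r_{kj}\|^2\Big)^{1/2}+Ah\le\hat\sigma_k+Ah.\qquad∎$$

### C.3 Full Proof

Let

$$\Delta(x)=\max_{a,k}\big(|\hat f_k(x,a)-f(x,a)|-L\sigma_k(x,a)\big)_+ .$$

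We have $w_k\le\|\phi_M\|$ and $s_k\le\|\phi_M\|+\sqrt n\,w_k$, so $\sigma_k\le3\sqrt n\,\|\phi_M\|$. Lemma 1, Fact 1, (1) and $M\le d$ now give

$$\mathbb E\,\mathbb E_X\Delta(X)\le6KM\sqrt{nd}\,e^{-L^2/2}\le\frac{\delta}{2\sqrt n}.$$

By Markov's inequality, $\mathbb E_X\Delta(X)\le n^{-1/2}$ with probability at least $1-\delta/2$. We work on the intersection of this event with that of Lemma 2.

Fix $x$, and let $(\hat a,\hat k)$ attain the maximum in Step 5. For any $a$ and $k$,

$$\begin{aligned}
f(x,\hat a)&\ge\hat f_{\hat k}(x,\hat a)-L\hat\sigma_{\hat k}(x,\hat a)-ALh(x)-\Delta(x)\\
&\ge\hat f_k(x,a)-L\hat\sigma_k(x,a)-ALh(x)-\Delta(x)\\
&\ge f(x,a)-3AL\sigma_k(x,a)-ALh(x)-2\Delta(x).
\end{aligned}$$

The first and third lines use Lemma 3 and the definition of $\Delta$. The second uses the selection rule. Consequently, for every $\pi$,

$$\mathrm{Reg}(\pi,\hat\pi)\le3AL\,\mathbb E_X\min_k\sigma_k(X,\pi(X))+AL\,\mathbb E_Xh(X)+\frac2{\sqrt n}.\tag{4}$$

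Fix $k\in\mathcal K$. Splitting the sum defining $h$ at $k$ and using Jensen's inequality gives $\mathbb E_Xh(X)\le\sqrt{d_k/n}+t_k$. Lemma 1 gives

$$\mathbb E_X\sigma_k(X,\pi(X))\le6\epsilon_k(\pi)+7\sqrt{d_k/n}\;\mathbb E_X\|\phi_k(X,\pi(X))\|_{V_k^{-1}} .$$

Substitute both bounds into (4) and minimize over $k\in\mathcal K$. This yields

$$\mathrm{Reg}(\pi,\hat\pi)\le21AL\,B(\pi)=189\,\alpha L^2B(\pi).\qquad∎$$

## Appendix D: Proof of Theorem 3

Write $\alpha_*=\alpha_n(\lambda)$, which lies in $[1,\sqrt n]$. Since $\omega_\lambda(\alpha)^{-2}=\max_{0\le m\le q}\alpha^{2m}\lambda_1\cdots\lambda_m$, the definition of $\alpha_*$ gives

$$\sqrt n\,\omega_\lambda(\alpha_*)=\alpha_*.\tag{5}$$

**(a)** Let $v(z)^2=\sum_j\tau_j^2\|\psi_j(z)\|^2$, so that $f(z)$ is $v(z)$-sub-Gaussian. Put

$$F=\mathbb E_X\sum_a\big(|f(X,a)|-Lv(X,a)\big)_+ .$$

Since $t_0\le1$, we have $\mathbb E_X\max_a|f(X,a)|\le L+F$. Fact 1 gives $\mathbb EF\le2Ke^{-L^2/2}\le1/n$. As $B(\pi)\ge n^{-1/2}$, the bound $R\le2\sqrt n\,(L+F)$ always holds.

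By hypothesis, $\omega_{\lambda^{(j)}}\le\omega_\lambda$ for every $j\ge2$. Theorem 2 and (5) therefore give

$$\mathbb ER\le200\,\alpha_*L^2+2\sqrt n\,L\Big(\frac1n+\frac{\alpha_*\log n}{\sqrt n}\Big)+\frac2{\sqrt n}\lesssim\alpha_*\log^{3/2}(nKd).$$

**(b)** Let $d=q+2$. Suppose first that $\alpha_*\ge\sqrt{8d}$, and apply Theorem 1(a) with $\alpha=\alpha_*/\sqrt{8d}$. The first alternative gives $\mathbb ER\ge\alpha/768$. In the second, $\omega_\lambda(\alpha)\ge\omega_\lambda(\alpha_*)$ and (5) give $\mathbb ER\ge\alpha_*/(1408\sqrt d)$.

If instead $\alpha_*<\sqrt{8d}$, apply Theorem 1(a) with $\alpha=1$. Since $\omega_\lambda(1)=1$, we get $\mathbb ER\gtrsim1\gtrsim\alpha_*/\sqrt d$. ∎

## Appendix E: Proof of Theorem 4

For $T\subset[n]$, let $H_T$ be the matrix whose rows are the states indexed by $T$. Let $G_{T,j}$ be its $j$th group of columns, projected onto the orthogonal complement of the earlier groups.

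Fix $T$ of size $m\ge n/K$, so that $m\ge2p$. By Fact 3 with $u=2\sqrt{m\Lambda}$,

$$\|H_T\|^2\le16m\Lambda\tag{6}$$

except with probability $e^{-2m\Lambda}$.

Conditionally on the earlier groups, $\|G_{T,j}\|_F^2$ is chi-squared with at least $mp_j/2$ degrees of freedom. By Fact 3,

$$\|G_{T,j}\|_F^2\ge mp_j/4\tag{7}$$

except with probability $e^{-mp_j/32}\le e^{-2m\Lambda}$.

There are at most $(en/m)^m\le e^{m\Lambda}$ sets of size $m$. Hence (6) and (7) hold for all $j\ge2$ and all $T$ of size at least $n/K$, except with probability

$$M\sum_{m\ge n/K}e^{-m\Lambda}\le2Me^{-n/K}.$$

Work on this event, and let $\varsigma$ be the $q$th largest singular value of $G_{T,j}$. Since $\|G_{T,j}\|\le\|H_T\|$,

$$mp_j/4\le\|G_{T,j}\|_F^2\le16qm\Lambda+p_j\varsigma^2 .$$

As $p_j\ge128q\Lambda$, this gives $\varsigma^2\ge m/8$.

Now fix any choice of logged actions, and let $T_a$ index the samples with action $a$. Then $N=\max_a|T_a|\ge n/K$. After permuting rows and columns, $\Phi_M$ is block diagonal with blocks $\beta H_{T_a}$. Each $T_a$ is contained in a set of size $N$, so (6) gives $\|\Phi_M\|^2\le16\beta^2N\Lambda=n$. Since $\beta^2\le K$, we also have $\mathbb E_X\max_a\|\phi_k(X,a)\|^2=\beta^2d_k/K\le d_k$. This proves (1).

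The matrix $(I-P_{j-1})\Psi_j$ is likewise block diagonal, with blocks $\beta G_{T_a,j}$. The block of the most frequent action gives

$$\lambda_{j,q}\ge\frac{\beta^2N}{8n}=\frac1{128\Lambda}.\qquad∎$$
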